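# Persistency and variable fixing for a generalized assignment problem with small resource requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized assignment problem with $m$ machines of arbitrary capacity, assignment restrictions, and resource requirements 1 or 2. We ask how many variables must stay free when variables are fixed in polynomial time without losing optimality. Suppose first that the requirement of a job does not depend on the machine. Then every optimal vertex of the LP-relaxation agrees with some optimal solution on all but $O(m^2)$ jobs, and all but $O(m^3)$ variables can be fixed in polynomial time. For general weights both exponents are best possible, the first unconditionally and the second unless $\mathsf P=\mathsf{NP}$. For unit weights the second exponent is at least $5/2$, unless $\mathsf P=\mathsf{NP}$. If the requirement may depend on the machine, no polynomial bound in $m$ is achievable, under the same assumption. The lower bounds on variable fixing extend to the size of any kernel, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

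**Key words:** generalized assignment problem, persistency, half-integrality, proximity, kernelization

## 1 Introduction

Let $J$ be a set of $n$ jobs and let $M=\{1,\dots,m\}$ be a set of machines with integral capacities $b_i$. Job $j$ is allowed on the machines of a set $M(j)\subseteq M$. On machine $i\in M(j)$ it needs $a_{ji}\in\{1,2\}$ units and earns a positive integral weight $w_{ji}$. An assignment of maximum weight solves the model

$$\text{(M1)}\qquad \text{Maximize}\quad \sum_{j\in J}\sum_{i\in M(j)}w_{ji}x_{ji}$$

subject to

$$\sum_{i\in M(j)}x_{ji}\le 1\quad (j\in J),\qquad \sum_{j:\,i\in M(j)}a_{ji}x_{ji}\le b_i\quad(i\in M),\qquad x_{ji}\in\{0,1\}.$$

Following Aerts, Korst and Spieksma [1], we call this problem P. In its special case P12, each job has a *size* $a_j$ that is the same on all machines. Jobs of size 1 are *small* and jobs of size 2 are *large*.

It is shown in [1] that the LP-relaxation of P12 is half-integral. For unit weights it is also weakly persistent: it identifies the small jobs that some optimal solution assigns. This does not tell us where these jobs go, and it does not cover large jobs or general weights. We ask how much more can be decided in advance.

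**Definition:** A *fixing procedure* is a polynomial-time algorithm that gives values to some variables of M1, such that these values extend to an optimal solution. The other variables are *free*.

Can the number of free variables be bounded by a polynomial in $m$ alone, and if so, of what degree?

### 1.1 Related literature and our results

The classical fixing procedure is that of Nemhauser and Trotter [12] for vertex packing. A more liberal notion is a *compression*: a polynomial-time algorithm that translates the question whether the optimum reaches a given threshold into a short equivalent instance of some fixed problem. Kernels are compressions into the same problem.

Mnich and Wiese [11] show that makespan minimization on unrelated machines is fixed-parameter tractable in $m$ and the number of distinct processing times. Their mixed-integer formulation adapts to P, and with [8] it can be solved in time $2^{O(m)}$ times a polynomial. This gives a kernel of exponential size only. Knop and Koutecký [9] use proximity to an LP solution to obtain kernels that are polynomial in the number of job types, the number of machine kinds and the largest processing time. Under assignment restrictions, however, the number of job types can be exponential in $m$. We know of no earlier bound that is polynomial in $m$ alone, for P12 or for P.

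Our results are as follows; $\varepsilon>0$ is arbitrary.

| | Jobs that must leave their LP position (worst case) | Free variables: achievable | Free variables: impossible unless $\mathsf P=\mathsf{NP}$ |
|---|---|---|---|
| P12 | $\Theta(m^2)$ | $O(m^3)$ | $O(m^{3-\varepsilon})$ |
| P12, unit weights | $O(m^2)$ | $O(m^3)$ | $O(m^{5/2-\varepsilon})$ |
| P | at least $2^{m-2}-1$ | | any polynomial, even for unit weights |

The last column holds for all fixing procedures, whether or not they use the LP-relaxation. It also holds for the number of bits of any compression, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. The main result is the tight exponent 3 (Theorems 3 and 7). Thus the LP solution is wrong in only $O(m^2)$ places, but these places cannot efficiently be narrowed down to $O(m^{3-\varepsilon})$ candidates.

The upper bounds adapt a zero-sum argument that Paat, Weismantel and Weltge [13] use for proximity in mixed-integer programs. Their bound involves the largest subdeterminant, which for M1 can be $2^m$; we apply the argument to cycles in a network instead. The lower bounds use the cross-composition framework of Bodlaender, Jansen and Kratsch [3], which builds on Dell and van Melkebeek [4].

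Section 2 motivates the parameter $m$. Section 3 contains the upper bounds for P12, Section 4 the limits of variable fixing, and Section 5 treats P.

## 2 The application

In the retrieval problem of [1], machines are disks and jobs are requests for blocks that are stored on several disks. Reading a block takes one time unit in the outer zone of a disk and two in the inner zone. The capacity is the length of a retrieval cycle. Longer cycles increase the capacities and the number of requests, while the number of disks stays the same. It is therefore useful to know whether the difficult part of an instance grows with the batch.

We call an assignment *complete* if it assigns every job. With equal capacities, deciding whether a complete assignment exists is the decision version of makespan minimization. Our lower bounds for unit weights concern exactly this question, and capacities can be made equal by adding small jobs that are allowed on one machine only. So these bounds also apply to restricted assignment with processing times 1 and 2 (Theorem 8), and to unrelated machines with processing times in $\{1,2,\infty\}$ (Theorem 9).

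## 3 Persistency in P12

### 3.1 Even flows

We use the following terminology.

- Machine $0$ is an extra machine of infinite capacity, on which every job is allowed with weight 0. It holds the unassigned jobs, so the job constraints become equations.
- $x^{LP}$ is an optimal vertex of the LP-relaxation.
- $J(i,s)$ is the set of jobs of size $s$ with $x^{LP}_{ji}=1$, for $i\in M\cup\{0\}$ and $s\in\{1,2\}$.
- A job that lies in no set $J(i,s)$ is *fractional*.

A vertex has at most $n+m$ positive variables, and each fractional job accounts for at least two. Hence there are at most $m$ fractional jobs, as in [10].

We write the relaxation as a flow problem, in a variant of the network of [1]. There is a node of supply $a_j$ for each job $j$, a node $(i,s)$ for each machine and size, a node for each machine, and a sink. The arcs are:

- $j\to(i,a_j)$, with profit $w_{ji}/a_j$ per unit, for each machine $i$ on which $j$ is allowed;
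- $(i,s)\to i$, for each $i$ and $s$;
- an arc of capacity $b_i$ from each machine $i$ to the sink.

Putting flow $a_jx_{ji}$ on the arc $j\to(i,a_j)$ identifies the LP solutions with the feasible flows and preserves weight. In particular, $x^{LP}$ corresponds to an integral flow $f^{LP}$.

**Definition:** An integral feasible flow is *even* if it is even on each of the $m$ arcs $(i,2)\to i$ with $i\in M$.

Such a flow is also even on $(0,2)\to0$, because the large jobs have even total supply. Every assignment gives an even flow. The next lemma is a converse.

**Lemma 1** *For every even flow $f$ there is an assignment of at least the same weight, in which every job that $f$ sends entirely to one machine is on that machine.*

**Proof:** Only large jobs can be divided by $f$. On each machine, the fractions of the divided jobs add up to an integer. The fractional assignments of these jobs with the same machine totals form a transportation polytope. Replace their assignment by a best vertex of this polytope, which is integral. The loads do not change. □

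**Theorem 2** *For every instance of P12 and every optimal vertex $x^{LP}$, there is an optimal assignment in which at most $m$ jobs of each set $J(i,s)$ are not on machine $i$. It differs from $x^{LP}$ on at most $2m^2+3m$ jobs.*

**Proof:** Among the even flows of maximum weight, let $f$ minimize $\|f-f^{LP}\|_1$. Write the circulation $f-f^{LP}$ as a sum of unit flows around simple cycles, each of which agrees in sign with $f-f^{LP}$ on all its arcs.

Suppose that there are more than $m$ cycles. By linear dependence modulo 2, the sum $C$ of some nonempty subfamily is even on all $m$ arcs $(i,2)\to i$. Both $f^{LP}+C$ and $f-C$ lie coordinatewise between $f^{LP}$ and $f$, so both are feasible. Since $f^{LP}$ is optimal, $C$ has weight at most 0. Then $f-C$ is an even flow of maximum weight that is closer to $f^{LP}$, a contradiction.

So there are at most $m$ cycles. Each decreases the flow on at most one arc entering $(i,s)$. Therefore $f$ sends all but at most $m$ jobs of $J(i,s)$ entirely to $i$, and Lemma 1 gives the required assignment. The final count follows because there are $2(m+1)$ sets $J(i,s)$ and at most $m$ fractional jobs. □

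The quadratic order cannot be improved.

**Instance.** Let $K\ge1$. For $k=0,\dots,K$, take machines $A_k$ and $B_k$ of capacity 2, a machine $U_k$ of capacity $K$, and a large job allowed on $A_k$ and $B_k$. One small job is allowed on $B_0$ only. For $k=1,\dots,K$, add

- a small job allowed on $A_{k-1}$ and $B_k$,
- a small job allowed on $A_k$ and $U_0$,
- a group of $K$ small jobs allowed on $U_{k-1}$ and $U_k$.

All weights are $K^2+1$, except that each job of group $k$ earns one more on $U_{k-1}$.

The relaxation can divide the first large job equally, put the other large jobs on the $B_k$, and put every small job on its first-named machine. Every job then earns its largest weight. So every LP optimum has group $k$ on $U_{k-1}$.

There is exactly one complete assignment, and the weights make it the unique optimum. In it, the job on $B_0$ forces the large jobs successively onto $A_0,\dots,A_K$. This fills $U_0$ and pushes each group $k$ onto $U_k$. Hence at least $K^2=(m/3-1)^2$ jobs move.

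### 3.2 Fixing variables

Theorem 2 does not say which jobs move. We now list the candidates.

**Theorem 3** *P12 has a fixing procedure that leaves $O(m^3)$ variables free and gives every other variable its value in $x^{LP}$.*

**Proof:** Let $i\ne i'$ be machines in $M\cup\{0\}$ and let $s\in\{1,2\}$. Among the jobs of $J(i,s)$ that are allowed on $i'$, let $L(i,s,i')$ consist of the $m$ with the largest values of $w_{ji'}-w_{ji}$, or of all of them if there are fewer. For $j\in L(i,s,i')$, leave $x_{ji}$ and $x_{ji'}$ free. Also leave the variables of the fractional jobs free. These are $O(m^3)$ variables, and we fix all others to their values in $x^{LP}$.

Call a move of a job $j\in J(i,s)$ to a machine $i'\neq i$ *unlisted* if $j\notin L(i,s,i')$. Among the optimal assignments described in Theorem 2, take one with the fewest unlisted moves. It suffices to show that it has none.

Suppose that $j\in J(i,s)$ makes an unlisted move to $i'$. Then $L(i,s,i')$ has $m$ members, and at most $m-1$ of them leave $i$. Let $j'$ be one that stays, and interchange $j$ and $j'$. The loads are unchanged, and the weight does not decrease. The number of jobs leaving each set $J(i,s)$ is also unchanged, but there is one unlisted move fewer. This is a contradiction. □

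**Corollary 4** *P12 with weights at most $W$ has a kernel of $O(m^3\log(mW))$ bits. With arbitrary weights it has a kernel of size polynomial in $m$.*

**Proof:** Delete the jobs without free variables, and adjust the capacities and the threshold. Keep only the job-machine pairs of free variables. Cap each capacity at twice the number of remaining jobs, and the threshold at their total weight plus one. This gives the first statement.

For the second, we use the theorem of Frank and Tardos [7]. Given $v\in\mathbb Q^D$, it finds in polynomial time an integral vector $\bar v$ of bit length polynomial in $D$, such that $v\cdot z$ and $\bar v\cdot z$ have the same sign for all $z\in\{-1,0,1\}^D$. Apply it to the vector of the remaining weights and the threshold. □

Theorems 2 and 3 hold, with other constants, for any fixed finite set $S$ of machine-independent sizes. One requires the flow on $(i,s)\to i$ to be divisible by $s$, and applies the rounding of Lemma 1 to each size separately. The bound $m$ on the number of cycles becomes the maximum length of a sequence in $G=\prod_{s\in S}\mathbb Z_s^m$ with no nonempty zero-sum subsequence. By [2, Theorem 1.1], this length is at most $\operatorname{lcm}(S)(1+\ln|G|)=O(m)$.

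## 4 Limits of variable fixing for P12

### 4.1 Compositions

We encode many satisfiability problems in one instance with few machines. Formulas are in conjunctive normal form, with $N\ge1$ clauses and $V\geq 2$ variables. Empty clauses are allowed. By adding unused variables, we may assume that $V$ is a power of 2.

**Definition:** A *composition of degree $\delta$* is a polynomial-time algorithm that receives formulas $\Phi_1,\dots,\Phi_t$ with the same $N$ and $V$, where $t\ge2$. It produces an instance with
$$m\le t^{1/\delta}(NV\log t)^{O(1)},$$
a threshold, and disjoint sets $X_1,\dots,X_t$ of variables of M1, such that:

- the optimum reaches the threshold if and only if some $\Phi_k$ is satisfiable;
- in that case, every optimal solution has nonzero variables in exactly one set $X_k$, and this $\Phi_k$ is satisfiable.

We may always pad the list with formulas whose clauses are all empty.

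**Lemma 5** *Suppose that a class of instances admits a composition of degree $\delta$, and let $0<\varepsilon<\delta$.*

*(a) Unless $\mathsf P=\mathsf{NP}$, no fixing procedure leaves only $O(m^{\delta-\varepsilon})$ variables free on this class.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the class has no compression to $O(m^{\delta-\varepsilon})$ bits.*

**Proof:** Our composition is an OR-cross-composition of satisfiability with cost $t^{1/\delta+o(1)}$. By [3, Theorem 6], such a composition of an NP-hard language, together with a compression to $O(m^{\delta-\varepsilon})$ bits, implies $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. This proves (b).

For (a) we prune a self-reduction tree, in the manner of Fortune [6]. Suppose that the procedure exists. Take $t=(NV)^C$, with the constant $C$ so large that at most $t/2$ variables of a composed instance stay free.

A list of at most $t$ formulas can now be shortened as follows. Pad it to length $t$, compose it, and run the procedure. If a variable in some $X_k$ is fixed to 1, retain one such $\Phi_k$. Otherwise, retain each $\Phi_k$ for which $X_k$ contains a free variable. At most $t/2$ formulas remain. The fixed values extend to an optimal solution, so if the list contained a satisfiable formula, it still does.

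To decide whether $\Phi$ is satisfiable, start with the list $(\Phi)$ and treat its variables $z$ in turn. Replace each listed formula by two formulas: one with the literal $z$ deleted from all clauses, and one with $\bar z$ deleted. This preserves $N$, $V$ and the presence of a satisfiable formula. Then shorten the list. After $V$ rounds, no variable occurs with both signs in any listed formula. Such a formula is satisfiable exactly when it has no empty clause. The whole computation takes polynomial time. □

### 4.2 Programmed capacities

It is convenient to let a Boolean circuit choose the capacities. Circuits consist of inputs and of AND, OR and NOT gates with fan-in at most two; we count inputs as gates. For now, weights may be arbitrary integers.

**Definition:** A *programmed instance* consists of an instance, a circuit, an integral *bonus* for each gate, and a list of *charges*. A charge is a pair $(\gamma,i)$ of a gate and a machine; it lowers the capacity of $i$ by one when $\gamma$ is true. A *solution* is an input for the circuit, together with a complete assignment that respects the resulting capacities. Its *value* is the weight of the assignment plus the bonuses of the true gates.

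To let a capacity vary between 0 and $b$, we give the machine capacity $b$ and $b$ charges. The gate of the $u$-th charge tests whether the desired capacity is less than $u$.

The next lemma removes the circuit. It uses the familiar encoding of a Boolean variable by a large job on two machines of capacity 2 (see [5]), and the cycle of implications of Tovey [14].

**Lemma 6** *A programmed instance with $p$ gates and charges in total can be turned into an ordinary instance in polynomial time, by adding $O(p)$ machines and at most $3/2$ times as many small and large jobs, such that the following holds. Every solution extends to a complete assignment whose weight is the value of the solution. Conversely, every complete assignment restricts, for a suitable input, to a solution whose value is the weight of that assignment.*

**Proof:** Express the correct evaluation of each gate by at most three clauses of at most three literals. Give each gate $\gamma$ one copy for each of its occurrences in these clauses and in the charges, and at least one copy.

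Copy $u$ consists of two machines $G_u^0,G_u^1$ of capacity 2 and a large job allowed on both. The copy is *true* when this job fills $G_u^0$, and *false* when it fills $G_u^1$. Add the following small jobs.

- Order the copies of $\gamma$ cyclically. For each $u$, add a job allowed on $G_u^0$ and $G_{u+1}^1$.
- For each clause, add a job. For each literal of the clause, it is allowed on one machine of the corresponding copy: $G_u^1$ if the literal is positive, and $G_u^0$ if it is negative.
- For each charge $(\gamma,i)$, add a job allowed on $i$ and on the machine $G_u^0$ of the corresponding copy.

All new weights are 0, except that the large job of the first copy of $\gamma$ earns the bonus of $\gamma$ when that copy is true.

In a complete assignment, a true copy forces the next copy to be true, so all copies of a gate agree. The clause jobs then show that these truth values are the evaluation of the circuit on some input. Each charge $(\gamma,i)$ with $\gamma$ true occupies one unit of $i$. So the original jobs form a solution with the stated value.

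Conversely, given a solution, set every copy to the value of its gate. Put the job of each true charge $(\gamma,i)$ on $i$. Every other new small job is allowed on a new machine that holds no large job. They all fit, since at most two small jobs are allowed on any new machine. □

All our compositions share one component. The formulas are divided into groups, indexed by $g$. The input of the circuit consists of the index of a *selected* formula, a truth assignment, and $N$ pointers to variables. Let $\lambda_c$ be the true literal of the variable named by the $c$-th pointer. The selected formula is satisfiable if and only if the rest of the input can be chosen so that $\lambda_c$ lies in its $c$-th clause for all $c$.

For each group $g$, clause index $c$ and literal $\lambda$ there is a *target* machine $T(g,c,\lambda)$. Its capacity is 1 if $g$ is the group of the selected formula and $\lambda=\lambda_c$. Otherwise its capacity is 0. Thus exactly one target is open for each $c$. Each target needs one charge and $O(\log t+\log V)$ gates.

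### 4.3 The exponent 3 is optimal

**Theorem 7** *Let $\varepsilon>0$, and consider P12 with weights at most $m^5$. Unless $\mathsf P=\mathsf{NP}$, no fixing procedure leaves only $O(m^{3-\varepsilon})$ variables free. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, there is no compression to $O(m^{3-\varepsilon})$ bits.*

**Proof:** By Lemma 5, it suffices to give a composition of degree 3. Pad the list so that $t=R^3$, with $R\ge2$ a power of 2. Write the formulas as $\Phi_{h,g,r}$ with $h,g,r\in\{1,\dots,R\}$, and denote the selected index by $(h^*,g^*,r^*)$.

For each clause index, we must single out one of $R^2$ jobs while programming only $O(R)$ units of capacity. The idea is to pass the same load, which encodes $r^*$, through $R$ stages in series. Parity determines the stage that must give up a job, and the weights determine which job this is.

*Construction.* For each clause index $c$ we build a separate *conveyor* with stages $h=1,\dots,R$. Stage $h$ has machines $A_h,H_h,B_h$ and small jobs numbered $\rho=1,\dots,2R-1$.

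- Job $\rho$ has weight $2\rho$ on $A_h$, weight $\rho$ on $H_h$, and weight 0 on $B_h$.
- If $\rho=2r-1$, the job is also allowed on $T(g,c,\lambda)$ whenever $\lambda$ lies in clause $c$ of $\Phi_{h,g,r}$. Its weight there is $\rho$. The corresponding variable belongs to $X_{h,g,r}$.
- For $h<R$, there are $R-1$ large jobs of weight 0 that are allowed on $B_h$ and $A_{h+1}$.

The capacity of $A_1$ is programmed to be $2(R-r^*)$, and that of $B_R$ to be $2(r^*-1)$. All other $A_h$ and $B_h$ have capacity $2R-2$. The capacity of $H_h$ is programmed to be 0 for $h=h^*$ and 1 otherwise. Finally, put
$$\omega(r)=(2r-1)+2\sum_{\rho=2r}^{2R-1}\rho,$$
and give a gate that tests $r^*=r$ the bonus $-NR\,\omega(r)$, for each $r$. All other bonuses are 0.

**Claim:** In every solution, each stage has $2(R-r^*)$ small jobs on $A_h$ and $2(r^*-1)$ small jobs on $B_h$. Its remaining job is on $H_h$ if $h\ne h^*$, and on $T(g^*,c,\lambda_c)$ if $h=h^*$.

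The jobs of a conveyor have total size
$$R(2R-1)+2(R-1)^2=(2R-2)+4(R-1)^2+(R-1)+1.$$
The right-hand side is the total capacity of its machines and its open target. So all these machines are full.

Since $A_h$ and $B_h$ have even capacities, each holds an even number of small jobs. These all belong to stage $h$, which has an odd number of small jobs. Hence every stage places a job elsewhere. For stage $h^*$ the only possibility is the open target. Every other stage then places exactly one job elsewhere, on $H_h$.

So $A_h$ and $B_h$ together hold $2R-2$ small jobs. The same is true of $B_h$ and $A_{h+1}$, because they are full and share $R-1$ large jobs. As $A_1$ holds $2(R-r^*)$ small jobs, the claim follows by induction on $h$.

*The value of a solution.* By the claim, the weight of a stage is $\sum_\rho \rho\mu_\rho$, where the multipliers $\mu_\rho$ consist of $2(r^*-1)$ zeros, a single one, and $2(R-r^*)$ twos. This sum is at most $\omega(r^*)$, with equality exactly when the multipliers are nondecreasing. In that case, the job with multiplier one is job $2r^*-1$.

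There are $NR$ stages in total, so every solution has value at most 0. If the value is 0, then in every conveyor $c$, job $2r^*-1$ of stage $h^*$ is on $T(g^*,c,\lambda_c)$. Hence $\Phi_{h^*,g^*,r^*}$ is satisfiable, and $X_{h^*,g^*,r^*}$ is the only set with nonzero variables.

Conversely, if some formula is satisfiable, select it together with suitable literals $\lambda_c$. Assign every stage with nondecreasing multipliers. For $h<R$, put $R-r^*$ large jobs on $B_h$ and $r^*-1$ on $A_{h+1}$. This is a solution of value 0.

*The ordinary instance.* There are $O(RNV)$ machines, charges and nonzero bonuses. Each test needs $O(\log(RV))$ gates. Lemma 6 therefore gives an instance with $m=O(RNV\log(RV))$, as degree 3 requires.

This instance has $m\ge 3NR$ and $n\le 3NR^2+3m/2\le m^2$. Its weights have absolute value at most $\bar w=4NR^3$. Add $\Omega=n\bar w+1$ to every weight, so that all weights lie between 1 and $m^5$. An incomplete assignment now has weight at most $(n-1)(\Omega+\bar w)<n\Omega$. The threshold $n\Omega$ is thus reached exactly by the complete assignments of former weight 0, and both conditions of a composition hold. □

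### 4.4 Unit weights

The persistency theorem of [1] concerns unit weights, whereas the conveyor needs weights to order its jobs. For unit weights we use the lines of an affine plane instead. The resulting exponent still exceeds that of Theorem 2.

**Theorem 8** *Let $\varepsilon>0$, and consider P12 with unit weights. Unless $\mathsf P=\mathsf{NP}$, no fixing procedure leaves only $O(m^{5/2-\varepsilon})$ variables free. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, there is no compression to $O(m^{5/2-\varepsilon})$ bits, even for the question whether a complete assignment exists.*

**Proof:** We give a composition of degree $5/2$. Let $t=R^5$ with $R=2^d\ge2$. Index the formulas as $\Phi_{h,g,r}$, where
$$h\in\{0,\dots,R-1\}^2,\qquad g\in\{1,\dots,R^2\},\qquad r\in\{0,1\}^d.$$
Again, $(h^*,g^*,r^*)$ is the selected index.

Let $K=NR$, and take a prime $q$ with $K\le q\le2K$. The *points* are the elements of $\{0,\dots,K-1\}\times\mathbb Z_q$. We identify $h=(\alpha,\beta)$ with the *line* $\{(u,\alpha u+\beta):0\le u<K\}$. A line has $K$ points, and two distinct lines share at most one.

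Besides the targets, we use the following machines and jobs.

- Each line $h$ has machines $Q_h,E_h$ of capacity $K$, and $K/2$ large jobs allowed on both.
- Each point $a$ has a machine $Z_a$, of capacity 0 if $a\in h^*$ and 1 otherwise. It also has a small *point job*, allowed on $Z_a$ and on all $Q_h$ with $a\in h$.
- For $\ell=1,\dots,d$ and $v\in\{0,1\}$, a machine $D_{\ell,v}$ has capacity 0 if $v=r^*_\ell$, and $2^{\ell-1}N$ otherwise.
- Each line $h$ has $K$ small *clause jobs* $(h,r,c)$. Such a job is allowed on $E_h$ and on each $D_{\ell,r_\ell}$. It is also allowed on $T(g,c,\lambda)$ whenever $\lambda$ lies in clause $c$ of $\Phi_{h,g,r}$, and that variable belongs to $X_{h,g,r}$.

Consider a solution. Let $y_h$ be the number of point jobs of the line $h^*$ that are on $Q_h$. Then $\sum_hy_h=K$, and $y_h\le1$ for $h\neq h^*$. At least $\lceil y_h/2\rceil$ large jobs are on $E_h$, so at least $2\lceil y_h/2\rceil$ clause jobs of $h$ are not on $E_h$.

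These jobs must use the machines $D_{\ell,v}$ and the targets, whose total capacity is $N(R-1)+N=K$. Therefore
$$\sum_h2\lceil y_h/2\rceil\le K=\sum_h y_h,$$
and every $y_h$ is even. It follows that $y_{h^*}=K$, so no clause job is on $E_{h^*}$.

The jobs $(h^*,r^*,c)$ cannot use any $D_{\ell,v}$. They therefore occupy the $N$ open targets. So the selected formula is satisfiable, and $X_{h^*,g^*,r^*}$ is the only set with nonzero variables.

Conversely, select a satisfiable formula and suitable literals. Put the point jobs of $h^*$ on $Q_{h^*}$, its large jobs on $E_{h^*}$, and the jobs $(h^*,r^*,c)$ on the open targets. For $r\ne r^*$, put $(h^*,r,c)$ on $D_{\ell,r_\ell}$, where $\ell$ is the last position in which $r$ and $r^*$ differ. There are $2^{\ell-1}$ such strings $r$ for each $\ell$, so these jobs fit. The remaining point jobs, large jobs and clause jobs go to their machines $Z_a$, $Q_h$ and $E_h$, respectively.

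There are at most $2K^2$ points, and testing $a\in h^*$ takes $(\log q)^{O(1)}$ gates. The machines $D_{\ell,v}$ need fewer than $2K$ charges, and there are $2R^2NV$ targets. So Lemma 6 gives $m\le R^2(NV\log t)^{O(1)}$. Set all weights to 1, take the threshold $n$, and apply Lemma 5. □

## 5 The general case P

If requirements may depend on the machine, a disturbance can double at each step, and the results of Section 3 fail.

**Definition:** A *doubling chain* consists of machines $C_1,\dots,C_q$, where $C_k$ has capacity $2^k$. For each $k<q$ it has $2^k$ jobs that need one unit on $C_k$ or two units on $C_{k+1}$.

If $C_1$ is available, all jobs of the chain fit without using $C_q$. If $C_1$ is blocked, they successively fill $C_2,\dots,C_q$.

**Instance.** Add machines $Z$ and $C_0$ of capacity 2 to a doubling chain, together with one more chain job that needs one unit on $C_0$ or two on $C_1$. Add a small job allowed only on $Z$, and a large job allowed on $Z$ and $C_0$. All weights are $2^q$, except that a chain job earns one more on the machine where it needs one unit.

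The relaxation can divide the large job equally and give every job its largest weight. Hence every LP optimum has all chain jobs on their one-unit machines. The only complete assignment, which is the unique optimum, puts the large job on $C_0$. It moves all $2^q-1=2^{m-2}-1$ chain jobs.

**Theorem 9** *Consider P with unit weights. Unless $\mathsf P=\mathsf{NP}$, no fixing procedure leaves only $m^{O(1)}$ variables free. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, there is no compression to $m^{O(1)}$ bits, even for the question whether a complete assignment exists.*

**Proof:** Let $t=2^d$. Index the formulas by $r\in\{0,1\}^d$, place them in a single group, and let $r^*$ be the selected index. Let $q\ge2$ be minimal with $2^q\ge tN$.

For each $\ell\in\{1,\dots,d\}$ and $v\in\{0,1\}$, take a doubling chain of length $q$ and call its last machine $D_{\ell,v}$. Program the capacity of its first machine to be 0 if $v=r^*_\ell$, and 2 otherwise.

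For each $r$ and $c$, add a small job $(r,c)$ that is allowed on each $D_{\ell,r_\ell}$. It is also allowed on $T(1,c,\lambda)$ for each literal $\lambda$ in clause $c$ of $\Phi_r$, and these variables belong to $X_r$.

In any solution, every $D_{\ell,r^*_\ell}$ is filled by its chain. So the jobs $(r^*,c)$ occupy the $N$ open targets, and $\Phi_{r^*}$ is satisfiable. Conversely, select a satisfiable $\Phi_{r^*}$ and suitable literals. Every job $(r,c)$ with $r\ne r^*$ is allowed on a machine $D_{\ell,r_\ell}$ with $r_\ell\neq r^*_\ell$. Its chain can leave this machine empty, and it has room for all such jobs.

Lemma 6 gives $m\le(NV\log t)^{O(1)}$. With unit weights and threshold $n$, this is a composition of every degree, and Lemma 5 applies. □

## 6 Conclusion

When job sizes do not depend on the machine, the LP-relaxation settles all but $O(m^3)$ variables, whatever the capacities, the weights and the number of jobs. For general weights, no fixing procedure achieves a smaller exponent unless $\mathsf P=\mathsf{NP}$, although only $O(m^2)$ jobs need to move. With machine-dependent requirements, no polynomial bound is achievable under the same assumption. For P12 with unit weights we have not determined the exponent: assuming $\mathsf P\ne\mathsf{NP}$, it lies between $5/2$ and $3$.
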